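# On the Cost of Changing the Alphabet in Edit Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether strings can be rewritten over a different alphabet with bounded distortion of the edit distance and without wasting space. They cannot. Every bijection between $\{0,1\}^{2n}$ and $\{0,1,2,3\}^n$ has distortion tending to infinity, and the same holds for any two equally large edit spaces over fixed alphabets of different sizes. More generally, unless $a$ is a power of $b$, a bounded-distortion embedding of $a$-ary strings into $b$-ary strings must exceed the information-theoretic length by a constant fraction. Conversely, every constant fraction suffices. The lower bound assumes nothing about how the embedding is computed. It extracts from the embedding an integer $q$, the number of output letters created by one input insertion, and shows that $b^q=a$.

## 1. Introduction

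Papakonstantinou et al. (2016) model translation as a low-distortion embedding between edit spaces, and prove limits on learning such embeddings. Their running example is translation from English to Chinese, while in their theorems on edit distance both spaces consist of binary strings of one fixed length. The languages in the example do not share an alphabet. This raises a question that precedes learning: when the alphabets differ, are there any low-distortion concepts to learn?

**Can bits be packed?** The spaces $\{0,1\}^{2n}$ and $\{0,1,2,3\}^n$ have the same size. Reading bits in pairs is a bijection between them, with distortion 2 under Hamming distance. Under edit distance it fails badly: $(01)^n$ and $(10)^n$ are at distance 2, and their images $1^n$ and $2^n$ are at distance $n$. The usual remedy is to let the content of the string determine where blocks begin. That takes extra space, and a bijection has none to spare. However, there are $(4^n)!$ bijections to choose from, and they need not resemble block codes. We show that none of them works.

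> *A low-distortion translation into a larger alphabet must be redundant: a constant fraction of its output length carries no information.*

**Alphabet conversion for edit distance.** Earlier work mostly constructs conversions. Andoni et al. (2010) replace letters by random binary words. Bhattacharya et al. (2024) reduce the alphabet while nearly preserving normalized distances, and show that some contraction is unavoidable. OpenAI (2026b) gives a constant-distortion binary conversion for a prescribed input length. When the source has the *Hamming* metric, Bhattacharya et al. (2025) obtain isometric embeddings into edit spaces at rates arbitrarily close to 1, for suitable pairs of alphabets. None of these results excludes bounded distortion at rate 1. Nor do the known bounds on $\ell_1$-distortion, which is $\exp(\Theta(\sqrt{\log n\log\log n}))$ for every alphabet (OpenAI, 2026a). We know of no earlier superconstant lower bound on the distortion between two equally large edit spaces over fixed alphabets.

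**Bi-Lipschitz bijections and coding invariants.** Unexpected bi-Lipschitz bijections do exist, for instance between the cube and a Hamming ball of equal size (Benjamini et al., 2016). Dymarz (2010) found an arithmetic obstruction to such bijections between lamplighter groups. The closest antecedent of our method is in ergodic theory. There, the factors by which local changes rescale a measure give invariants of finitary isomorphisms with finite expected coding length (Parry, 1979; Krieger, 1983; Schmidt, 1984). We borrow that idea. Those codes are local and shift-invariant by hypothesis, and most of our work goes into doing without both assumptions.

**Our Contribution.** Counting shows that $n$ letters from an alphabet of size $a$ require at least $n\log_b a$ letters from an alphabet of size $b$.

**Theorem 1 (informally stated).** *If $a$ is not a power of $b$, then bounded distortion is impossible at output length $(1+o(1))\,n\log_b a$.*

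**Theorem 2 (informally stated).** *For every fixed $\varepsilon>0$, bounded distortion is possible at output length $(1+\varepsilon)\,n\log_b a$.*

Theorem 1 is the main result. It covers every passage to a larger alphabet and hence, by inversion, every bijection. Theorem 2 uses standard parsing ideas and shows that Theorem 1 is sharp.

**The Fixed Input Length.** Fixing the length is essential. If strings of all lengths are allowed, then any two alphabets give bi-Lipschitz equivalent spaces (Theorem 7).

## 2. Preliminaries and notation

**Strings and Embeddings.** Let $\Sigma_a=\{0,\dots,a-1\}$, where alphabet sizes are always at least 2. The edit distance $\mathsf{ed}$ counts insertions, deletions and substitutions. An *embedding* is an injection $f$, and its *distortion* is $\|f\|_{\rm Lip}\|f^{-1}\|_{\rm Lip}$.

A *cut* of a string $u$ is an integer $0\le j\le|u|$, and $u_{>j}$ is the suffix after it. The prefix of length $\min(d,|u|)$ is $u_{\le d}$. We write *whp* for "with probability $1-o(1)$".

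**Alignments.** An *alignment* from $u$ to $v$ is a path from $(0,0)$ to $(|u|,|v|)$ with steps $(1,1)$, $(1,0)$ and $(0,1)$. A diagonal step between equal letters is a *match*, and every other step is an *edit*. An edit starting at $(j,j')$ has *site* $j$ in $u$ and site $j'$ in $v$. Its *type* records the letter consumed and the letter produced, either of which may be absent.

**Recognizing a Position.** Edits shift indices, so we recognize a cut by the text that follows it. We compare such texts in the metric
$$\rho(u,v)=\sup_{d\ge1}\frac{\mathsf{ed}(u_{\le d},v_{\le d})}{d}\le 1 .$$

**Definition 3.** Let $0<\delta\le1$. A cut $j$ of $u$ is *$\delta$-isolated* if $\rho(u_{>j},u_{>k})>\delta$ for every other cut $k$. It is *$\delta$-quiet* for an alignment if, for every integer $d\ge1$, at most $\delta d/2$ edits have their site in $u$ at distance less than $d$ from $j$.

**Lemma 4.** *For an alignment from $u$ to $v$ with $k$ edits, at most $12k/\delta$ cuts are not $\delta$-quiet. A $\delta$-quiet cut $j$ has no edit site at distance less than $1/\delta$. It lies on a unique point $(j,\tilde\jmath)$ of the path, and $\rho(u_{>j},v_{>\tilde\jmath})\le\delta$.*

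We call $\tilde\jmath$ the *partner* of $j$. On quiet cuts, the partner is strictly increasing in $j$.

*Proof.* A cut that is not quiet is the center of an interval of fewer than $2d$ integers containing more than $\delta d/2$ edits. Choosing longest intervals greedily gives a disjoint subfamily whose threefold dilations cover all such cuts. This proves the count. Taking $d=\lceil1/\delta\rceil$ proves the second claim, and hence uniqueness. Finally, the length-$d$ prefixes of the two suffixes are at distance at most twice the number of edits with site in $[j,j+d)$. ∎

**Lemma 5.** *Fix an alphabet and an integer $C\ge0$. Let $z$ be a uniform string of length $m$, and let $j\le m-\sqrt m$. For fixed $\delta$, the following holds with probability $1-O(\delta^3)-o(1)$, uniformly in $j$. In every string $v$ with $\mathsf{ed}(z,v)\le C$, every cut within distance $C$ of $j$ is $\delta$-isolated.*

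*Proof.* We may assume that $\delta$ is small. Suppose that cuts $j_1$ and $j_1\pm h$ of $v$ have $\delta$-close suffixes, where $|j_1-j|\le C$ and $h\ge1$.

First let $h<\delta^{-1/2}$. The suffixes share their first $\lceil1/\delta\rceil-1$ letters. Hence $z$ has a substring of length $\Omega(1/\delta)$ and period $h$, starting within $O(1/\delta)$ of $j$. By a union bound over $h$ and the starting point, this has probability $2^{-\Omega(1/\delta)}$.

Otherwise put $d=\min(h,\lfloor\sqrt m/2\rfloor)$. The length-$d$ windows of $z$ after $j_1$ and $j_1\pm h$ are disjoint, though the second may be truncated. Their distance is at most $\delta d+O(C)$. For small $\delta$, at most $2^{d/2}$ words are that close to the second window, so this has probability at most $2^{-d/2}$. Summing over $j_1$, $h$ and the sign gives $2^{-\Omega(\delta^{-1/2})}+o(1)$. ∎

**A Coupling Inequality.** We use the transportation inequality of Marton (1986) in the following form. For nonempty $B\subseteq\Sigma_b^m$, a uniform element of $B$ and a uniform element of $\Sigma_b^m$ can be coupled with expected Hamming distance at most $\sqrt{m\ln(b^m/|B|)}$.

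## 3. Limits in changing the alphabet

**Theorem 1.** *Suppose that $a$ is not an integer power of $b$. For every $D$ there is $\varepsilon>0$ such that, for all large $n$, every embedding $(\Sigma_a^n,\mathsf{ed})\to(\Sigma_b^m,\mathsf{ed})$ of distortion at most $D$ satisfies*
$$m\ge(1+\varepsilon)\,n\log_b a .$$

**Theorem 2.** *For all $a,b$ and $\varepsilon>0$ there is $D$ such that, for all large $n$, some embedding $(\Sigma_a^n,\mathsf{ed})\to(\Sigma_b^m,\mathsf{ed})$ with $m=\lfloor(1+\varepsilon)n\log_ba\rfloor$ has distortion at most $D$.*

**Corollary 6.** *Fix $a\ne b$. As $n\to\infty$ through lengths with $a^n=b^m$, the least distortion of a bijection between $(\Sigma_a^n,\mathsf{ed})$ and $(\Sigma_b^m,\mathsf{ed})$ tends to infinity.*

To deduce the corollary, invert the bijection if necessary so that $a<b$, and apply Theorem 1.

### 3.1. The Warm-Up Settings

We begin with two settings in which the alphabet can be changed.

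**Theorem 7.** *For all $a,b$ there is a bi-Lipschitz bijection between $(\Sigma_a^*,\mathsf{ed})$ and $(\Sigma_b^*,\mathsf{ed})$.*

*Proof.* Let $E_a\subset\Sigma_a^*$ consist of the strings ending in a nonzero letter. Inclusion maps $E_a$ into $\Sigma_a^*$, and appending a 1 maps $\Sigma_a^*$ injectively into $E_a$. The Schröder–Bernstein construction gives a bijection between these sets that moves each string by at most one edit. It is therefore bi-Lipschitz.

The substitution $0\mapsto0^{a-1}$, $c\mapsto0^{c-1}1$ for $c\neq0$, is a Lipschitz bijection $E_a\to E_2$. Extend its inverse to all binary strings by decoding a final run $0^r$ as $0^{\lfloor r/(a-1)\rfloor}$. One binary edit changes the length of a possibly empty run of zeros by one, splits a run, or merges two runs. In each case the decoded string changes by $O(1)$ edits. Thus every $\Sigma_a^*$ is bi-Lipschitz equivalent to $E_2$. ∎

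For Theorem 2 we combine the markers of Krieger (1982) with the treatment of periodic stretches in Charikar et al. (2018).

**Construction 8.** Fix large integers $k$ and $\ell$, and put $P=\ell!$.

*Pieces.* A cut is *eligible* if the window of $2\ell$ letters centered on it exists and has no period less than $\ell$. Go through the possible windows in a fixed order. For each, mark all eligible cuts with that window that have no earlier mark at distance less than $\ell$. Split the input at the marks.

Eligible cuts with equal windows are at least $\ell$ apart, so all pieces have length at least $\ell$. Every window of length $2\ell$ inside a piece has a period less than $\ell$. A word with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$ (Fine & Wilf, 1965), so consecutive windows have the same least period. Thus every piece of length at least $2\ell$ has a period less than $\ell$.

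*Tokens.* A piece shorter than $4P$ is one token. Write any other piece as $uw^rv$, where $w$ is its lexicographically least substring of length $P$, $u$ is as short as possible subject to $|u|\ge\ell$, and $\ell\le|v|<\ell+P$. Its tokens are $u,w,\dots,w,v$. All tokens have length between $\ell$ and $4P$.

*Codewords.* Number the words of $\Sigma_a^*$ in order of length. To encode a token, write its number in base $b$, insert a 1 after every $k-1$ digits, append a 1, and prepend the separator $0^k1$. Concatenate the codewords and pad with zeros to length $m$.

*Proof of Theorem 2.* A token of length $\lambda$ receives at most $\frac{k}{k-1}\lambda\log_ba+O(k)$ letters. Choosing $k$ and then $\ell$ large makes the output fit. Separators occur only at the starts of codewords, so the map is injective. Constants below may depend on $k$ and $\ell$.

Whether a cut is marked depends on a bounded neighborhood of it. Two strings one edit apart can therefore be written as $x_1sx_2$ and $x_1s'x_2$, with $s,s'$ bounded and with identical marks in $x_1$ and $x_2$. Their tokens agree up to the last mark of $x_1$, and from the first mark of $x_2$ onward.

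Let $g$ be the remaining part of $x_1$. If $|g|\ge4P$, then $g$ determines the word $w$ of its piece. In both strings, $g$ is then covered by $|g|/P+O(1)$ consecutive copies of $w$ and $O(1)$ other tokens. The same holds for the remaining part of $x_2$. So the token sequences differ by $O(1)$ edits, and the map is Lipschitz. Padding at most doubles distances.

Conversely, align two distinct outputs with $h\ge1$ edits. All but $O(h)$ codewords of the first are matched intact, together with the next separator. They must be matched to whole codewords of the second. The two inputs thus have a common subsequence of length $n-O(h)$, so their distance is $O(h)$. ∎

### 3.2. What Changes at Full Rate?

*Proof idea.* Inserting a specified letter into a prefix of the input multiplies its probability by $1/a$. Suppose that the output responds with a few edits that add $q$ letters in total. This multiplies the probability of an output prefix by $b^{-q}$. An embedding without redundancy should preserve probabilities, which would force $a=b^q$.

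Three obstacles stand in the way. First, the output length is fixed, so the whole response adds no letters. We must discard the edits that merely restore the length, and we recognize them as edits whose sites are shared by many insertions (Section 3.3). Second, the response may depend on the entire input. We show that the edits we keep are stable under any perturbation of size $o(n)$ (Section 3.4). Third, performing only those edits can take us out of the image, which may be exponentially sparse. We show that, after adding noise, they can still be identified and undone (Section 3.5). A counting argument then finishes the proof.

### 3.3. Light and Heavy Edits

Suppose that Theorem 1 fails. Then there is a sequence of embeddings $f:\Sigma_a^n\to\Sigma_b^m$ of bounded distortion, with $n\to\infty$ and $m=(1+o(1))n\log_ba$. Injectivity gives $\|f\|_{\rm Lip}\ge1$, and the pair $0^n,1^n$ gives $\|f^{-1}\|_{\rm Lip}\ge n/m$. So there is a constant integer $L$ with
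$$\|f\|_{\rm Lip}\le L/2,\qquad \|f^{-1}\|_{\rm Lip}\le L .$$
From now on, constants in $O(\cdot)$ depend only on $a,b,L$.

We take inputs $x$ to be infinite strings, and put $f(x)=f(x_{\le n})$ and $d(x,\tilde x)=\mathsf{ed}(x_{\le n},\tilde x_{\le n})$. Infinite strings over $\Sigma_b$ are compared through their first $m$ letters. The images of $x,x',\tilde x,\tilde x'$ are always written $y,y',\tilde y,\tilde y'$.

By Marton's inequality, a uniform $x$ can be coupled with a uniform $z\in\Sigma_b^m$ so that
$$\mathbb E\,d_{\rm Ham}(y,z)=o(n).\tag{1}$$
It follows that, for each fixed $\delta$,
$$\mathbb E\,\#\{\text{cuts of }y\text{ that are not }\delta\text{-isolated}\}\le O(\delta^3)\,n+o(n).\tag{2}$$
To see this, call a cut *safe* if it is $4\delta$-isolated in $z$ and $\delta$-quiet for the diagonal alignment of $y$ and $z$. The suffixes of $y$ at safe cuts are more than $2\delta$ apart. Hence each unsafe cut spoils the isolation of at most one safe cut. Lemmas 4 and 5 bound the number of unsafe cuts.

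**Edges.** A *move* of sign $+$ inserts a letter $c$ before $x_i$, and a move of sign $-$ deletes $x_i$, where $1\le i\le n$. There are $N_+=an$ and $N_-=n$ such moves. An *edge* is a pair $(x,\mu)$ of a string and a move. It has a *target* $x'$ and a *reverse* $(x',\mu^{-1})$. A *random edge* of a given sign has $x$ and $\mu$ uniform and independent. Its reverse is a random edge of the opposite sign.

To an edge of sign $+$ we assign the optimal alignment from $y$ to $y'$ whose sequence of steps is lexicographically first. Its reverse receives the transposed path. Each of these alignments has at most $L$ edits. A subpath of a lexicographically first optimal path is again lexicographically first and optimal. Consequently:

> **(P)** For edges of a given sign, the subpath between two points of the alignment is determined by the two substrings that it aligns.

**Loads.** For a cut $j$ of $y$, let $p_x(j)$ count the edits with site $j$, over all edges $(x,\mu)$. Then $\sum_jp_x(j)=O(n)$. The *load* of an edit with sites $(j,j')$ is $\max(p_x(j),p_{x'}(j'))$, which is unchanged by reversal.

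Let $\phi_n(K)\le L$ be the expected number of edits of load at most $K$ on a random edge. Pass to a subsequence on which $\phi_n(K)\to\phi(K)$ for every integer $K$, and let $\phi(\infty)=\sup_K\phi(K)$. Choose $R=R_n\le n$ tending to infinity so slowly that $\phi_n(R)\to\phi(\infty)$.

An edit is *light* if its load is at most $R$, and *heavy* otherwise. The *charge* $q$ of an edge is the net number of letters added by its light edits. It is an integer, it satisfies $|q|\le L$, and it changes sign under reversal.

Put $H(x)=\{j:p_x(j)>R\}$, so that $|H(x)|=O(n/R)$. An edit is heavy exactly when $j\in H(x)$ or $j'\in H(x')$.

Say that a random move $\mu$ is *$N$-spread given $V$* if $\Pr[\mu\in S(V)]\to0$ for all choices of sets of moves $S(V)$ with $\sup_V|S(V)|=o(N)$. A uniform move independent of $V$ is $n$-spread given $V$.

**Lemma 9.** *Let $(x,\mu)$ be a random edge, and let $V$ determine both $x$ and a set $Z$ of cuts of $y$.*

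*(a) If $\mu$ is $N$-spread given $V$ and $|Z|=o(N)$ whp, then whp no light edit has its site in $Z$.*

*(b) If $\mu$ is independent of $V$, then for each fixed $K$ the probability of such an edit is at most $K\,\mathbb E|Z|/n+\tau(K)+o(1)$, where $\tau(K)\to0$ as $K\to\infty$.*

*Proof.* Put $\tau(K)=\phi(\infty)-\phi(K)$. The edge has a light edit of load greater than $K$ with probability at most $\tau(K)+o(1)$. At most $K|Z|$ moves have an edit of load at most $K$ with site in $Z$. This gives (b), and gives (a) on letting $n$ and then $K$ grow. ∎

**Signatures.** The *signature* $\mathrm{sig}(x,\mu)$ consists of:

- the sign of $\mu$ and the letter inserted or deleted;
- the part of $x_{\le n}$ to the right of the insertion or deletion;
- for each light edit in order, its type and the suffix $y_{>j}$ at its site.

Two signatures are at distance 1 if their signs, letters or lists of types differ. Otherwise their distance is the largest $\rho$-distance between corresponding strings. We denote this metric by $\rho$ too.

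The *menu* $M(x)$ is the set of signatures of all edges $(x,\mu)$. It depends only on $x_{\le n+2}$. We compare menus by
$$\Delta(x,\tilde x)=\frac1n\sum_\mu\Big(\rho\big(\mathrm{sig}(x,\mu),M(\tilde x)\big)+\rho\big(\mathrm{sig}(\tilde x,\mu),M(x)\big)\Big).$$

### 3.4. Stability of Menus

**Lemma 10.** *Let $(x,\mu)$ and $(\tilde x,\tilde\mu)$ be coupled random edges of the same sign, and let $N\le n$ satisfy $n/R=o(N)$. Suppose that*

*(i) $\mu$ is $n$-spread given $(x,\tilde x)$, and $d(x,\tilde x)=o(n)$ whp;*

*(ii) $\mu^{-1}$ is $N$-spread given $(x',\tilde x')$, and $d(x',\tilde x')=o(N)$ whp.*

*Then whp the light edits of the two edges have the same list of types, and the suffixes of $y$ and $\tilde y$ at corresponding sites are at $\rho$-distance $o(1)$.*

*Proof.* Fix optimal alignments $A$ from $y$ to $\tilde y$ and $A'$ from $y'$ to $\tilde y'$. Let $W\to\infty$ slowly.

Call a cut of $y$ *bad* if it is an end of $y$, or is not $1/W$-quiet for $A$, or its partner lies in $H(\tilde x)$ or is not $W^{-1/2}$-isolated in $\tilde y$. Call a cut of $y'$ bad if it is not $1/W$-quiet for $A'$, or its partner lies in $H(\tilde x')$. If $W$ grows slowly enough, Lemma 4 and (2) show that the $3W$-neighborhoods of the bad cuts have sizes $o(n)$ and $o(N)$ whp. Apply Lemma 9(a) to the first edge and to its reverse. Whp every light edit of the first edge, with sites $(j,j')$, has no bad cut within $3W$ of either site.

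Fix such an edit. On these two windows, $A$ and $A'$ match letters by translations $p\mapsto p+k$ and $p'\mapsto p'+k'$. Each edge has at most $L$ edits. So we can choose a point $(p,p')$ on the path of the first edge, with $j-2W\le p\le j-W$, such that $p$ is $\Omega(W)$ away from all edit sites of the first edge in $y$, and $p'+k'$ is $\Omega(W)$ away from all edit sites of the second edge in $\tilde y'$.

Let $(p^*,p'+k')$ lie on the path of the second edge. By Lemma 4, consecutive strings in the list
$$\tilde y_{>p+k},\quad y_{>p},\quad y'_{>p'},\quad \tilde y'_{>p'+k'},\quad\tilde y_{>p^*}$$
are at $\rho$-distance $O(1/W)$. Since $p+k$ is $W^{-1/2}$-isolated, $p^*=p+k$. The same argument gives a second point, with $j+W\le p\le j+2W$.

Between these points the two paths align identical substrings, so by (P) they coincide up to translation. The second edge therefore has an edit of the same type at $(j+k,j'+k')$. This edit is light, because its sites avoid $H(\tilde x)$ and $H(\tilde x')$. Also $\rho(y_{>j},\tilde y_{>j+k})\le1/W$.

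We have obtained, whp, an order-preserving injection from the light edits of the first edge to those of the second. The two numbers of light edits are bounded and have equal expectations. Hence the injection is whp onto. ∎

**Noise.** A *$t$-noise* $\omega=(\omega_i)_{i\ge1}$ has independent entries. With probability $1-t$ an entry is the instruction *keep*. Otherwise it is a uniform word whose length is $k\ge0$ with probability $2^{-k-1}$, so that the mean length is 1. The string $x\omega$ is obtained by replacing each letter $x_i$ that is not kept with the word $\omega_i$. If $x$ is uniform and independent of $\omega$, then $x\omega$ is uniform and $\mathbb E\,d(x,x\omega)=O(tn)$.

**Lemma 11.** *For every sequence of couplings of uniform strings $x,\tilde x$ with $d(x,\tilde x)=o(n)$ whp, we have $\mathbb E\,\Delta(x,\tilde x)\to0$.*

*Proof idea.* If we make the same move in $x$ and $\tilde x$, the pair of targets might reveal which move it was, and then (ii) fails. We therefore hide the move among $tn$ others.

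*Proof.* Choose $t\to0$ so slowly that $d(x,\tilde x)=o(tn)$ whp, $1/R=o(t)$ and $n^{-1/3}=o(t)$. Extend the matches of an optimal alignment of $x_{\le n}$ and $\tilde x_{\le n}$ to a permutation $\pi$ of $\{1,\dots,n\}$. Let $\mu$ be an independent uniform move of a given sign, at position $i$, and let $\tilde\mu$ be the corresponding move at $\pi(i)$.

We show that $\rho(\mathrm{sig}(x,\mu),\mathrm{sig}(\tilde x,\tilde\mu))=o(1)$ whp, which suffices by symmetry. Lemma 4 handles the letter and the input suffix. It remains to compare the light edits.

Let $\omega$ be an independent $t$-noise, and let $\tilde\omega$ be the same noise with its first $n$ entries moved by $\pi$. Whp, all but $o(n)$ of the first $n$ letters of $x$ are kept and land among the first $n$ positions of $x\omega$. Extend this partial map of positions to a permutation of $\{1,\dots,n\}$, and use it to carry $\mu$ to a move $\mu_\omega$. Define $\tilde\mu_{\tilde\omega}$ likewise. This gives four random edges,
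$$(x,\mu),\qquad(x\omega,\mu_\omega),\qquad(\tilde x\tilde\omega,\tilde\mu_{\tilde\omega}),\qquad(\tilde x,\tilde\mu).$$
We apply Lemma 10 to each consecutive pair. Each of the four moves is independent of $(x,\tilde x,\omega)$, so (i) holds throughout.

*The outer pairs.* Take $N=n$. The first two targets are whp $x'$ and $x'\omega'$, where $\omega'$ is $\omega$ with a *keep* inserted at $i$ or with its $i$th entry removed. The triple $(x',\mu^{-1},\omega')$ is within total variation distance $t$ of a random edge with an independent $t$-noise. This gives (ii). The last two edges are treated in the same way.

*The middle pair.* Take $N=tn$. The noisy versions of $x_{\le n}$ and $\tilde x_{\le n}$ differ only in the words coming from unmatched letters. Given $(x,\tilde x)$, these words have expected total length at most $2d(x,\tilde x)$. The lengths of both versions differ from $n$ by $O(\sqrt n)$ in expectation. Thus $d(x\omega,\tilde x\tilde\omega)=o(tn)$ whp, and the same holds for the two targets.

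Let $\omega^+$ be $\omega$ with its $i$th entry overwritten by $cx_i$ for an insertion, or by the empty word for a deletion. Whp $\omega$ keeps letters $i-1$ and $i$, and the two targets are $x\omega^+$ and $\tilde x\tilde\omega^+$, where $\tilde\omega^+$ is $\omega^+$ moved by $\pi$. On this event $\mu_\omega^{-1}$ is a function $g(x,\omega^+,i)$, located just after the noisy version of $x_{\le i-1}$. For a fixed string and noise, $g$ is injective on the indices $i$ whose predecessor is kept.

Given $(x,\tilde x,\mu)$, the law of $\omega^+$ has density $O(1/t)$ with respect to the law of a $t$-noise. So, for any sets $S$ of $o(tn)$ moves determined by the targets,
$$\Pr[\mu_\omega^{-1}\in S]\le o(1)+\frac{O(1)}{tn}\,\mathbb E\,\#\{i:\omega_{i-1}=\textit{keep},\ g(x,\omega,i)\in S(x\omega,\tilde x\tilde\omega)\}=o(1).$$
This proves (ii). ∎

**Corollary 12.** *(a) For every sequence $\beta\to0$ there is a set $G$ of inputs, of probability $1-o(1)$, such that $\Delta(x,\tilde x)=o(1)$ uniformly over $x,\tilde x\in G$ with $d(x,\tilde x)\le\beta n$.*

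*(b) For every $\theta>0$ there is $\gamma>0$ such that, for large $n$, every coupling of uniform strings with $\mathbb E\,d(x,\tilde x)\le\gamma n$ has $\mathbb E\,\Delta(x,\tilde x)\le\theta$.*

*Proof.* For (a), fix $\theta>0$ and join two prefixes of length $n+2$ when $d\le\beta n$ and $\Delta>\theta$. Exchanging partners in a maximal matching of this graph defines a coupling of uniform strings. By Lemma 11, the matching covers an $o(1)$ fraction of the prefixes. The remaining prefixes are pairwise nonadjacent. Let them define $G$, and let $\theta\to0$ slowly.

If (b) failed, couplings with $\gamma\to0$ along a subsequence would contradict Lemma 11. ∎

### 3.5. Undoing the Light Edits

**The Decoder.** Choose $\beta\to0$ so slowly that $n/R$ and the expectation in (1) are both $o(\beta n)$. Take $G$ from Corollary 12(a). For a string $v$ over $\Sigma_b$, let $\mathrm{dec}(v)$ be an element of $G$ whose image is closest to $v_{\le m}$, chosen as a function of $v_{\le m}$.

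By (1), a uniform string is whp within $o(\beta n)$ of $f(G)$. Since $f^{-1}$ is Lipschitz, we obtain:

> **(Q)** If random strings $v_1,v_2$ are whp within $o(\beta n)$ of the same uniform string, then $\Delta(\mathrm{dec}(v_1),\mathrm{dec}(v_2))=o(1)$ whp.

For $u\in\Sigma_b^m$ and a move $\nu$, define a word $\Psi(u,\nu)$ as follows. For each light edit listed in $\mathrm{sig}(\mathrm{dec}(u),\nu)$, find the cut of $u$ whose suffix is $\rho$-closest to the listed suffix. Then perform edits of the listed types, in order, at these cuts of $u$. If there is a tie or the instructions are inconsistent, put $\Psi(u,\nu)=u$.

**The Experiment.** Fix a sign $\sigma$ and small constants $\delta,s>0$. Draw a random edge $(x,\mu)$ of sign $\sigma$, and write $\alpha_\mu=\mathrm{sig}(x',\mu^{-1})$ for the signature of its reverse. Using fresh randomness, draw $z$ from $x$ and $z'$ from $x'$ by the coupling (1). For the purpose of applying noise, prolong $y,y',z,z'$ by one common independent uniform infinite string, and prolong the alignment of the edge by matches.

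*Attach* an edit with sites $(j,j')$ to the letters $y_{j+1}$ and $y'_{j'+1}$. A matched pair of letters is *free* if no edit is attached to either letter. All but $O(1)$ letters belong to free pairs. Draw $s$-noises $\omega$ on $y$ and $\omega'$ on $y'$ that agree on free pairs and are otherwise independent. Each noise on its own is independent of the edge and of $z,z'$.

Let $J$ be a set of edits of the edge. Performing just these edits on $y$ replaces at most $L$ letters, those to which they are attached, by words of length at most $L+1$. Let $\omega^J$ be $\omega$ with the corresponding entries overwritten by these words. Similarly, let $\omega'_J$ be $\omega'$ overwritten so as to undo the edits outside $J$. We use two properties.

First, with probability $1-O(s)$ both noises keep every letter outside the free pairs. In that case
$$y\,\omega^J=y'\,\omega'_J .\tag{3}$$

Second, let $J$ be determined by the edge, and condition on the edge and on $z,z'$. Then $\omega^J$ is an $s$-noise conditioned on at most $L$ entries, each equal to a word of bounded length. The same is true of $\omega'_J$. Hence
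$$\text{the laws of }\omega^J\text{ and }\omega'_J\text{ have density }O(s^{-L})\text{ with respect to an }s\text{-noise}.\tag{4}$$

Let $e$ be the set of light edits, and put
$$w=z\,\omega,\qquad u=(z\,\omega^e)_{\le m}.$$
The string $w$ is uniform, and $\mu$ is independent of $(x,z,\omega)$. Given $(x,z,\omega)$, call $\mu$ *good* if:

- **(G1)** $\rho(\alpha_\mu,\alpha_\lambda)>10\delta$ for every other move $\lambda$ of sign $\sigma$ at $x$;
- **(G2)** some move $\nu$ of sign $-\sigma$ satisfies $\rho(\mathrm{sig}(\mathrm{dec}(u),\nu),\alpha_\mu)\le5\delta$;
- **(G3)** every such $\nu$ satisfies $\Psi(u,\nu)=w_{\le m-q}$, where $q$ is the charge of the edge.

**Lemma 13.** *For every $\eta>0$ there are $\delta,s>0$ such that, for all large $n$, the move $\mu$ is good with probability at least $1-\eta$.*

*Proof.* We hold $\delta$ and $s$ fixed while $n\to\infty$.

**Separation.** The input suffixes in the signatures $\alpha_\lambda$ are suffixes of one uniform string, namely $x_{\le n-1}$ or $x_{\le n+1}$. Distinct moves give distinct cuts or distinct letters. By Lemma 5, (G1) fails with probability $O(\delta^3)+o(1)$. With the same failure bound, $\alpha_\mu$ is more than $10\delta$ from the signature of every other move at $x'$. We work on the event that both separations hold.

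**Finding the signature.** We use the following counting observation. Suppose that $\Delta(x_1,x_2)=o(1)$, and take a family of signatures that are pairwise more than $10\delta$ apart. Then only $o(n)$ members $\alpha$ satisfy
$$\rho(\alpha,M(x_1))\le4\delta\quad\text{and}\quad\rho(\alpha,M(x_2))>\rho(\alpha,M(x_1))+\delta.\tag{5}$$
Indeed, their nearest points in $M(x_1)$ are distinct, and each of these points is more than $\delta$ from $M(x_2)$.

Since $z'\omega'$ is uniform, (1) lets us draw from it a uniform input $\hat x$ whose image is at expected distance $o(\beta n)$ from $z'\omega'$. Then $\mathbb E\,d(x',\hat x)=O(sn)+o(n)$, and $\mu^{-1}$ is independent of $(x',z',\omega',\hat x)$. If $s$ is small enough in terms of $\delta$, Corollary 12(b) and Markov's inequality give
$$\Pr[\rho(\alpha_\mu,M(\hat x))>\delta]\le\delta .\tag{6}$$

Let $J$ consist of $e$ together with the heavy edits whose site in $y$ lies in $H(x)$. For a noise $\zeta$ on $y$, let $\zeta^\circ$ be obtained by resetting to *keep* all entries $j+1$ with $j\in H(x)$. For a noise on $y'$, define $\zeta^\circ$ using $H(x')$. Every edit outside $J$ has its site in $y'$ in $H(x')$. Therefore
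$$(\omega^J)^\circ=(\omega^e)^\circ,\qquad(\omega'_J)^\circ=(\omega')^\circ.\tag{7}$$

Consider these four pairs of inputs.

| Step | $x_1$ | $x_2$ | Evaluated at |
|---|---|---|---|
| 1 | $\hat x$ | $\mathrm{dec}(z'\zeta^\circ)$ | $\zeta=\omega'$ |
| 2 | $\mathrm{dec}(z'\zeta^\circ)$ | $\mathrm{dec}(y'\zeta)$ | $\zeta=\omega'_J$ |
| 3 | $\mathrm{dec}(y\zeta)$ | $\mathrm{dec}(z\zeta^\circ)$ | $\zeta=\omega^J$ |
| 4 | $\mathrm{dec}(z\zeta^\circ)$ | $\mathrm{dec}(z\zeta)$ | $\zeta=\omega^e$ |

By (3) and (7), with probability $1-O(s)$ they form a chain from $\hat x$ to $\mathrm{dec}(u)$. We claim that, in each step, the probability that both separations hold and $\alpha_\mu$ satisfies (5) is $o(1)$.

In Step 1, whp both inputs lie in $G$ and are within $\beta n$ of each other, so $\Delta=o(1)$. Apply the counting observation to those signatures at $x'$ that are more than $10\delta$ from all others. The claim follows because $\mu^{-1}$ is independent of $x'$ and the two inputs.

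For Steps 2–4, first let $\zeta$ be a fresh $s$-noise. By (1) and the bound on $|H(x)|$, the strings $y\zeta$ and $z\zeta^\circ$ are whp within $o(\beta n)$ of the uniform string $z\zeta$. The same holds with primes. So (Q) gives $\Delta(x_1,x_2)=o(1)$ whp.

In Step 2, use the same family as in Step 1 and the independence of $\mu^{-1}$ from $(x',z',\zeta)$. In Steps 3 and 4, use the family of those $\alpha_\lambda$ that satisfy (G1), which is determined by $x$, and the independence of $\mu$ from $(x,z,\zeta)$. In each case the probability is $o(1)$. By (4), substituting the noise in the last column of the table multiplies this probability by at most the constant $O(s^{-L})$. This proves the claim.

Starting from (6), we lose at most $\delta$ in each step. Thus (G2) fails with probability $O(\delta+s)+o(1)$.

**Locating the edits.** Align $y$ to $w_{\le m}$ as follows. Match each letter on which $y$ and $z$ agree and which $\omega$ keeps. Delete every other letter and insert its replacement in $w$. When either string is exhausted, finish with insertions or deletions. This alignment $A$ is determined by $(x,z,\omega)$ and has $O(sn)+o(n)$ edits in expectation.

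Let $Z$ be the set of cuts of $y$ that are not $\delta/4$-quiet for $A$, or whose partner exceeds $m-\sqrt m$, or whose partner fails the conclusion of Lemma 5 for $w_{\le m}$ with parameters $C=2L$ and $12\delta$. Then $\mathbb E|Z|\le O(s/\delta+\delta^3)n+o(n)$. By Lemma 9(b), all light sites avoid $Z$, except with probability
$$K\cdot O(s/\delta+\delta^3)+\tau(K)+o(1).\tag{8}$$
Also apply Lemma 9(a), for the edge and its reverse, to slowly growing neighborhoods of $H(x)$ and $H(x')$. It shows that whp the distance from the light edits to the heavy edits tends to infinity. Assume both events.

The letters of $y$ to which light edits are attached are matched by $A$. So $z\omega^e$ is obtained from $w$ by performing exactly the light edits, at the partner cuts. Let $y^e$ be the result of performing them on $y$. A light edit with site $j'$ in $y'$ has corresponding cuts $k$ in $y^e$ and $k^*$ in $u$, at which its output begins.

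The strings $y'$ and $y^e$ differ only by the heavy edits. By Lemma 4, $\rho(y'_{>j'},y^e_{>k})=o(1)$. Next, $A$ induces an alignment from $y^e$ to $(z\omega^e)_{\le m+q}$ with the same edits, whose distances from the light edit change by at most $L$. For small $\delta$, the cut $k$ is $\delta/2$-quiet for this alignment, and its partner is $k^*$. Changing the length from $m+q$ to $m$ alters the suffix at $k^*$ by $o(1)$, since that suffix is long. Hence
$$\rho(y'_{>j'},u_{>k^*})\le\delta .$$
Finally, $\mathsf{ed}(w_{\le m},u)\le2L$, and $k^*$ is within $L$ of the partner of the edit's site in $y$. So $k^*$ is $12\delta$-isolated in $u$.

Now take any $\nu$ as in (G2). The suffix that its signature lists for this edit is within $6\delta$ of $u_{>k^*}$, and is therefore more than $6\delta$ from every other suffix of $u$. Thus $\Psi$ finds every cut correctly. The listed types are the reverses of the light edits, so $\Psi$ undoes them and returns $w_{\le m-q}$. This is (G3).

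Choosing $K$ large, then $\delta$ small, and then $s$ small makes the sum of (8) and the other failure probabilities less than $\eta$. ∎

### 3.6. Proof of Theorem 1

Fix $(x,z,\omega)$. To each good move $\mu$ assign a pair $(u,\nu)$ as in (G2). By (G1), distinct good moves receive distinct pairs. By (G3),
$$\sum_{\mu\text{ good}}b^{-q(x,\mu)}\le\sum_{u\in\Sigma_b^m}\ \sum_{\nu\text{ of sign }-\sigma}b^{|\Psi(u,\nu)|-m}\;\mathbf 1\big[\Psi(u,\nu)\text{ is a prefix of }w\big].$$
The map $\Psi$ is deterministic and $w$ is uniform. So each term on the right has expectation $b^{-m}$, and the whole right side has expectation $N_{-\sigma}$. Dividing by $N_\sigma$, and using Lemma 13 together with $|q|\le L$, we obtain
$$\mathbb E\,b^{-q}\le\frac{N_{-\sigma}}{N_\sigma}+\eta\,b^L$$
for a random edge of sign $\sigma$ and all large $n$.

Now let $q$ be the charge of a random edge of sign $+$. Its reverse is a random edge of sign $-$ with charge $-q$. Since $\eta$ is arbitrary, the two signs give
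$$\mathbb E\,b^{-q}\le\frac1a+o(1),\qquad\mathbb E\,b^{q}\le a+o(1).$$
Consequently,
$$\mathbb E\left[\frac{a}{b^{q}}+\frac{b^{q}}{a}\right]\le2+o(1).$$
The integrand exceeds 2 unless $b^q=a$. The charge $q$ ranges over the integers in $[-L,L]$, and $a$ is not a power of $b$. Hence the integrand is bounded below by a constant greater than 2, a contradiction. ∎

## 4. Conclusions and Future Work

Among fixed-length edit spaces, the alphabet size is a bi-Lipschitz invariant. For translation into a larger alphabet, low-distortion concepts exist at every constant rate below 1, and at no rate tending to 1.

Two questions remain. The first is quantitative. Our proof passes to subsequences and gives no explicit dependence of $\varepsilon$ on $D$. In particular, it does not say how fast the distortion in Corollary 6 grows.

The second concerns $a=b^k$ with $k\ge2$, as in writing bytes as bits. Corollary 6 excludes bijections of bounded distortion here. We have not excluded non-surjective embeddings with redundancy $o(n)$, since the charge $q=k$ is consistent with our counting.
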